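\documentclass[10pt, oneside]{article}
\usepackage[left=26mm, top=26mm, right=26mm, bottom=26mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of Tanana's characterization of Nash equilibria\\ under multiplicative relative performance criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}{\footnotesize
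We give a short proof of Tanana's theorem that describes the Nash equilibria of an $N$-player portfolio game with multiplicative relative performance criteria through the level sets of a map from $\R^N$ to $\R^N$. The market is complete, the density of the martingale measure has finite moments of all real orders, and a player with competition weight $\lambda\in[0,1]$ has a $C^2$ utility function whose relative risk aversion stays above a constant greater than $\lambda/(N-1+\lambda)$. The proof rests on one elementary inequality and uses no conjugate functions, asymptotic elasticity or computation of inverse matrices. It also removes one hypothesis from the original theorem and shows that, in this setting, an equilibrium exists for every initial wealth vector.
}\end{abstract}

\section{Introduction}

This paper concerns $N$ investors who trade in one complete market up to time $T$ and measure their wealth against that of their competitors. Investor $i$ has a utility function $U_i$, initial wealth $x^i_0$ and a competition weight $\lambda_i\in[0,1]$, and faces the problem
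\begin{equation}\label{eq:game}
\sup_{X^i\in\mathcal{X}(x^i_0)}\Ex\left[U_i\left(\frac{X^i}{L_i}\right)\right],\quad\text{where}\quad L_i=\Big(\prod_{j\neq i}X^j\Big)^{\mu_i}\ \text{ and }\ \mu_i=\frac{\lambda_i}{N-1}.
\end{equation}
Here $\mathcal{X}(x)$ is the set of terminal wealths attainable from the capital $x$.

For CRRA utilities and log-normal prices, games with a multiplicative benchmark were solved by \cite{LZ} and, with consumption, by \cite{LS}. For the additive benchmark we refer to \cite{ET} and \cite{BG}. General utilities in \eqref{eq:game} were treated by \cite{T}, whose model and notation we adopt. The main result there, Theorem~3.7, parametrizes the Nash equilibria by the solutions $D\in\R^N$ of an equation $h(D)=\ln x_0$. It assumes moment conditions on the martingale measure and lower bounds on the relative risk aversions. It also assumes that some player has either $\lambda_i<1$ or bounded relative risk aversion.

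The proof in \cite{T}, the only one we know of, has three parts. A duality theorem with a num\'eraire (Theorem~A.2 there) gives first-order conditions, which in logarithmic scale are described by a map $G:\R^N\to\R^N$. Next, $G$ is inverted by reduction to a scalar equation, and $G^{-1}$ is shown to be Lipschitz by computing the inverse Jacobian entry by entry (Proposition~3.2 and Lemma~B.1). Finally, the dual values are shown to be finite by means of the asymptotic elasticity lemmas of \cite{KS} (Lemma~3.8).

Our main observation is that the $i$-th coordinate of $G(y)$, viewed as a function of the average of $y$ and of the deviation of $y^i$ from that average, decreases in both variables at a rate bounded away from zero. Looking at a single extreme coordinate then gives $\norm{y-y'}\leq K\norm{G(y)-G(y')}$ with an explicit $K$. This inequality yields the invertibility of $G$, the Lipschitz bound and the required integrability. The first-order conditions come from a direct exchange of wealth between states. The additional hypothesis on one of the players is never used, so Theorem~\ref{thm:NE} below is slightly stronger than the original. Under the same assumptions, Brouwer's theorem shows that $h$ is onto, so that equilibria exist for all initial wealths. \cite{T} obtains this when the utilities are close to CRRA, or when the weights are small and the risk aversions bounded. The uniqueness and convergence results derived there for these two cases are not part of the main theorem, and we do not revisit them.

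Several ingredients are borrowed. The maps $G$, $\mathcal{H}$, $h$, and the idea of combining a Lipschitz bound on $G^{-1}$ with the moment condition, are due to \cite{T}. The rewriting of the game in terms of the average over all players appears in Remark~3.4 there and follows \cite{LZ}. Testing a map on one well-chosen coordinate is the idea behind the $P$-matrices and $P$-functions of \cite{GN} and \cite{MR}. The least-squares argument for surjectivity is familiar from the proof of the inverse function theorem in \cite{S}. The one-agent optimality criterion is classical (compare \cite[Theorem~2.0]{KS} and \cite[Theorem~1.1]{JXZ}), and our proof of it is a version of the usual variational argument.

Section~\ref{section:model} fixes the model and the assumptions. Section~\ref{section:NE} proves the characterization of equilibria, and Section~\ref{section:range} deduces their existence. Appendix~\ref{appendix:one} proves the one-agent criterion. Beyond calculus and basic integration, the characterization relies only on the replication property \eqref{eq:complete} of complete markets, which the original proof uses as well.

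\section{Model}\label{section:model}

Let $(\Omega,\mathcal{F},(\mathcal{F}_t)_{t\in[0,T]},\PP)$ satisfy the usual conditions, with $\mathcal{F}=\mathcal{F}_T$. Relations between random variables are understood almost surely. The interest rate is zero and the stock prices form a $d$-dimensional semimartingale $S$. For $x\in\R_+=(0,\infty)$, we write $\mathcal{X}(x)$ for the set of terminal values of the non-negative wealth processes $x+\int H\,dS$, where $H$ is predictable and $S$-integrable. Let $\mathcal{M}$ be the set of probability measures equivalent to $\PP$ under which all these processes are local martingales.

\begin{assume}\label{ass:market}
The set $\mathcal{M}$ has exactly one element $\Q$, and $Z=d\Q/d\PP$ satisfies $\Ex[Z^r]<\infty$ for every $r\in\R$.
\end{assume}

When $\mathcal{M}\neq\emptyset$, the superreplication theorem states that a random variable $g\geq0$ is dominated by an element of $\mathcal{X}(x)$ if and only if its expectation is at most $x$ under every measure in $\mathcal{M}$; see \cite[Theorem~5.12]{DS} and \cite[p.~926]{KS}. For $\mathcal{M}=\{\Q\}$ and $g\geq0$, this gives
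\begin{equation}\label{eq:complete}
\Ex^\Q[g]=x\quad\Rightarrow\quad g\in\mathcal{X}(x)\quad\Rightarrow\quad\Ex^\Q[g]\leq x.
\end{equation}

The players are indexed by $\mathcal{N}=\{1,\dots,N\}$, where $N\geq2$.

\begin{assume}\label{ass:utility}
Each $U_i:(0,\infty)\to\R$ is increasing, strictly concave and $C^2$, with $U_i'(0)=\infty$ and $U_i'(\infty)=0$. For some $\varepsilon_i>0$, its relative risk aversion obeys
\begin{equation}\label{eq:RRA}
RRA[U_i](x)=\frac{-xU_i''(x)}{U_i'(x)}\geq\varepsilon_i+\frac{\mu_i}{1+\mu_i},\quad x>0.
\end{equation}
\end{assume}

This is Assumption~3.3 of \cite{T} with its last clause deleted. We put $U_i(0)=U_i(0+)$ and, as in \cite{T}, set $\Ex[W]=-\infty$ whenever $\Ex[W^-]=\infty$. With this convention the expectation is monotone, and it is additive when one of the two summands is integrable.

Given $x_0\in\R^N_+$, a vector $X=(X^1,\dots,X^N)$ is an \emph{admissible profile} if $X^i\in\mathcal{X}(x^i_0)$ and $X^i>0$ for all $i$. It is a \emph{Nash equilibrium} if, in addition, each $X^i$ attains the supremum in \eqref{eq:game} with $L_i$ held fixed, and $\Ex[U_i(X^i/L_i)]<\infty$.

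\section{Characterization of Nash equilibria}\label{section:NE}

Throughout, $\norm{\cdot}$ is the maximum norm on $\R^N$, $\one=(1,\dots,1)$, and $\ln$, $\exp$, $\Ex^\Q$ act on vectors coordinatewise. We shall see that an equilibrium satisfies the first-order conditions
\begin{equation}\label{eq:FOC}
U_i'(X^i/L_i)=e^{D^i}L_iZ,\quad i\in\mathcal{N},
\end{equation}
for some $D\in\R^N$. Put $V_i(u)=\ln U_i'(e^u)$, so that $-V_i'(u)=RRA[U_i](e^u)$, and define the $C^1$ map $G:\R^N\to\R^N$ by
$$G^i(y)=V_i\Big(y^i-\mu_i\sum_{j\neq i}y^j\Big)-\mu_i\sum_{j\neq i}y^j,\quad i\in\mathcal{N}.$$
After taking logarithms, \eqref{eq:FOC} reads $G(\ln X)=D+\ln Z\cdot\one$.

\begin{prop}\label{prop:G}
Under Assumption~\ref{ass:utility}, the map $G$ is a bijection of $\R^N$. With $\kappa=\min(1,\varepsilon_1,\dots,\varepsilon_N)$ and $K=(N-1)/\kappa$, it satisfies
\begin{equation}\label{eq:key}
\norm{y-y'}\leq K\norm{G(y)-G(y')},\quad y,y'\in\R^N.
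\end{equation}
\end{prop}

\begin{proof}
Let $w=y-y'$ and $m=\frac1N\sum_j w^j$. By symmetry we may assume that $m\geq0$. Let $w^i$ be the largest coordinate of $w$, so that $w^i\geq m\geq0$. The coordinates have a non-negative sum, hence none is below $-(N-1)w^i$, and $\norm{w}\leq(N-1)w^i$.

Write $\ell=\mu_i\sum_{j\neq i}w^j=\lambda_im-\mu_i(w^i-m)$. By the mean value theorem for $V_i$, there is a value $\rho$ of $RRA[U_i]$ such that
$$G^i(y')-G^i(y)=\rho(w^i-\ell)+\ell=\big[(1+\mu_i)\rho-\mu_i\big](w^i-m)+\big[(1-\lambda_i)\rho+\lambda_i\big]m.$$
The first bracket is at least $\kappa$ by \eqref{eq:RRA}. So is the second, since it lies between $\rho$ and $1$. The right-hand side is therefore at least $\kappa w^i\geq\norm{w}/K$. This proves \eqref{eq:key}, and with it injectivity.

Now fix $z\in\R^N$. By \eqref{eq:key}, the function $\sum_j(G^j(y)-z^j)^2$ tends to infinity with $\norm{y}$, so it attains its minimum at some $y$. There the Jacobian $JG$ satisfies $JG(y)^{\top}(G(y)-z)=0$. Letting $y'\to y$ along a direction $v$ in \eqref{eq:key} gives $\norm{v}\leq K\norm{JG(y)v}$, so $JG(y)$ is invertible. Hence $G(y)=z$.
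\end{proof}

Thus, for each $D\in\R^N$, the system \eqref{eq:FOC} has exactly one positive solution $X=\mathcal{H}(D)$. We denote its log-price by $h(D)$:
$$\mathcal{H}(D)=\exp G^{-1}(D+\ln Z\cdot\one),\qquad h(D)=\ln\Ex^\Q[\mathcal{H}(D)].$$
By \eqref{eq:key}, $G^{-1}$ is $K$-Lipschitz. In particular $\mathcal{H}(D)$ is measurable, and
\begin{equation}\label{eq:growth}
\norm{\ln\mathcal{H}(D)-G^{-1}(D)}\leq K|\ln Z|.
\end{equation}
Under Assumption~\ref{ass:market}, $e^{r|\ln Z|}\leq Z^r+Z^{-r}$ is integrable under both $\PP$ and $\Q$ for every $r>0$. Hence $h$ maps $\R^N$ into $\R^N$.

\begin{thm}[cf.\ {\citealp[Theorem~3.7]{T}}]\label{thm:NE}
Let Assumptions~\ref{ass:market} and~\ref{ass:utility} hold, and fix $x_0\in\R^N_+$. For a vector $X=(X^1,\dots,X^N)$ of strictly positive random variables, the following are equivalent:
\begin{enumerate}
\item[1)] $X$ is a Nash equilibrium for the initial wealths $x_0$;
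\item[2)] $X=\mathcal{H}(D)$ for some $D\in\R^N$ with $h(D)=\ln x_0$.
\end{enumerate}
In other words, the set of equilibria is $\mathcal{H}(h^{-1}(\ln x_0))$, and it is non-empty exactly when $\ln x_0$ lies in the range of $h$.
\end{thm}

\begin{proof}
By the definitions of $\mathcal{H}$ and $h$, statement 2) says that $\Ex^\Q[X]=x_0$ and that \eqref{eq:FOC} holds for some $D$. Under either statement $X$ is admissible, by \eqref{eq:complete} in the case of 2), and so $L_i\leq1+\sum_jX^j$ is $\Q$-integrable. Lemma~\ref{lem:one}, applied to each player, now gives $1)\Rightarrow2)$. It also gives $2)\Rightarrow1)$, once we check that $\Ex[U_i(X^i/L_i)]<\infty$ for $X=\mathcal{H}(D)$. Since $\lambda_i\leq1$, we have $X^i/L_i\leq e^{2\norm{\ln X}}$. By concavity and \eqref{eq:growth},
$$U_i(X^i/L_i)\leq U_i(1)+U_i'(1)\,X^i/L_i\leq U_i(1)+U_i'(1)\,e^{2\norm{G^{-1}(D)}}\,e^{2K|\ln Z|},$$
and the right-hand side is integrable.
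\end{proof}

\begin{rem}
Since $JG$ is everywhere invertible, $G^{-1}$ is $C^1$ by the inverse function theorem. All conclusions of \cite[Proposition~3.2]{T} therefore hold under Assumption~\ref{ass:utility} alone, even if every $\lambda_i$ equals $1$ and every relative risk aversion is unbounded.
\end{rem}

\section{Range of function $h$}\label{section:range}

The proof of Theorem~\ref{thm:NE} does not depend on this section. Here we use \eqref{eq:growth} once more, to show that the set of equilibria is in fact never empty.

\begin{prop}\label{prop:existence}
Under Assumptions~\ref{ass:market} and~\ref{ass:utility}, the map $h:\R^N\to\R^N$ is onto. Consequently, a Nash equilibrium exists for every $x_0\in\R^N_+$.
\end{prop}

\begin{proof}
As $G^{-1}$ is $K$-Lipschitz, $\mathcal{H}^i(D)\leq e^{K\norm{D-D'}}\mathcal{H}^i(D')$ for all $D,D'$ and $i$. Taking expectations shows that $h$ is $K$-Lipschitz (this step is from \cite[Proposition~3.10]{T}). Let $B=\ln\Ex^\Q[e^{K|\ln Z|}]<\infty$. By Jensen's inequality, $\ln\Ex^\Q[e^{-K|\ln Z|}]\geq-B$. Hence \eqref{eq:growth} with $D=G(y)$ yields
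$$\norm{h(G(y))-y}\leq B,\quad y\in\R^N.$$
For any $b\in\R^N$, the continuous map $y\mapsto b+y-h(G(y))$ therefore sends the cube $\{y:\norm{y-b}\leq B\}$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $h(G(y))=b$. The second claim follows from Theorem~\ref{thm:NE}.
\end{proof}

\appendix

\section{Optimality in a complete market}\label{appendix:one}

\begin{lem}\label{lem:one}
Suppose that $\mathcal{M}=\{\Q\}$ and that $U:(0,\infty)\to\R$ is increasing, strictly concave and $C^1$, with $U'(0)=\infty$ and $U'(\infty)=0$. Let $L>0$ be $\Q$-integrable, and let $g\in\mathcal{X}(x)$ satisfy $g>0$ and $\Ex[U(g/L)]<\infty$. The following are equivalent:
\begin{enumerate}
\item[1)] $g$ maximizes $\Ex[U(\,\cdot\,/L)]$ over $\mathcal{X}(x)$;
\item[2)] $\Ex^\Q[g]=x$ and $U'(g/L)=cLZ$ for some constant $c>0$.
\end{enumerate}
\end{lem}

\begin{proof}
For $c>0$, the random function $\Lambda_c(t)=U(t/L)-cZt$ of $t\geq0$ increases strictly up to the point $g_c=L\,(U')^{-1}(cLZ)>0$ and decreases strictly after it.

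$2)\Rightarrow1)$. Here $g=g_c$, so every $\tilde g\in\mathcal{X}(x)$ satisfies $U(\tilde g/L)\leq U(g/L)+cZ(\tilde g-g)$. By \eqref{eq:complete}, the last term is integrable with non-positive mean.

$1)\Rightarrow2)$. The competitor $xL/\Ex^\Q[L]$ has constant utility, so $\Ex[U(g/L)]>-\infty$ and $U(g/L)$ is integrable. It follows that $\Ex^\Q[g]=x$, for otherwise $g+x-\Ex^\Q[g]$ would do strictly better.

Suppose that $U'(g/L)/(LZ)$ is not constant. Then, for some $c>0$, it exceeds $c$ with positive probability and is below $c$ with positive probability. Equivalently, $\xi=\min(g_c-g,1)$ takes both signs with positive probability. Since $-g\leq\xi\leq1$, it is $\Q$-integrable, and we can choose $a,b\in(0,1]$ with $a\,\Ex^\Q[\xi^+]=b\,\Ex^\Q[\xi^-]$. The claim
$$\tilde g=g+a\xi^+-b\xi^-$$
lies between $g$ and $g_c$ and has price $x$, so it belongs to $\mathcal{X}(x)$ by \eqref{eq:complete}. Moreover, $\Lambda_c(\tilde g)\geq\Lambda_c(g)$, with strict inequality on $\{\xi\neq0\}$. As $\Lambda_c(g)$ is integrable and $\Ex[Z\tilde g]=\Ex[Zg]$, we obtain $\Ex[U(\tilde g/L)]>\Ex[U(g/L)]$, which contradicts 1).
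\end{proof}

\end{document}
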